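# Covariance-Adaptive Regret for Combinatorial Semi-Bandits without the I.I.D. Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial semi-bandits with $d$ items and $P$ actions of size at most $m$. For i.i.d. rewards, Zhou et al. (2024) proved regret bounds of order $H\log^2m\,\log^2T$ and $\sqrt{VT}\,\log m\log T$ as $T\to\infty$, where $H$ and $V$ are determined by the covariance matrix and, for $H$, the gaps. We sharpen both bounds and remove the i.i.d. assumption. Our algorithm FTRL-C has finite-time bounds with leading terms $H\log P\log T$ and $\sqrt{VT\log P}$. They degrade only with the square root of the total deviation from the stochastic model, and the regret is $O(\sqrt{mdT})$ for arbitrary rewards. To our knowledge, earlier algorithms with adversarial guarantees adapt to variances but not to covariances. We show that the factor $\log P$ is necessary in both bounds: in the second for every policy, and in the first for every policy that is robust to adaptive adversaries. A variant handles unknown horizons and several optimal actions.

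## 1 Introduction

Many sequential decisions consist of choosing a set of items, such as the links of a route or the advertisements on a page. In a combinatorial semi-bandit, the player sees the reward of each chosen item and earns their sum.

The difficulty of the problem depends on how the items fluctuate together. A sum of $m$ independent rewards has $m$ times less variance than a sum of $m$ perfectly correlated ones. Algorithms that exploit this rely on confidence regions, so their guarantees are lost when rewards drift or are manipulated. This paper shows that covariance adaptivity does not require stationary rewards.

**Problem formulation.** There are $d$ items and a set $\mathcal A\subseteq\{0,1\}^d$ of $P\ge2$ actions, which we identify with subsets of $[d]$. Every item belongs to some action, and $m$ is the largest size of an action.

> **Framework 1.** In each round $t$:
> - The environment picks $Y_t\in[-\frac12,\frac12]^d$, possibly at random and depending on the past.
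> - The player draws $A_t\in\mathcal A$ using fresh randomness.
> - The player earns $\langle A_t,Y_t\rangle$ and observes $Y_{t,i}$ for $i\in A_t$.

Other known ranges reduce to this one by scaling. Formally, $(A_t,Y_t)$ is adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_{t-1}$, the action $A_t$ has the law chosen by the player and is independent of $Y_t$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The pseudo-regret at a bounded stopping time $\tau$ is
$$
\mathcal R_\tau=\max_{b\in\mathcal A}\ \mathbb E\sum_{t\le\tau}\langle b-A_t,Y_t\rangle .
$$

**Assumptions.** Nothing else is assumed about the rewards. A *reference model* consists of a vector $\mu\in[-\frac12,\frac12]^d$, a matrix $\Sigma\succeq0$, and an adapted decomposition
$$
Y_t=\mu+\eta_t+\zeta_t,\qquad \zeta_t\in[-1,1]^d .
$$
We require that $(\eta_t,\zeta_t)$ be independent of $A_t$ given $\mathcal F_{t-1}$, that $\mathbb E_t\eta_t=0$, and that $\mathbb E_t\langle v,\eta_t\rangle^2\le v^\top\Sigma v$ for every $v$ supported inside an action. The deviation from the model is measured by
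$$
C_1=\mathbb E\sum_{t\le\tau}\max_{a\in\mathcal A}\sum_{i\in a}|\zeta_{t,i}|,
\qquad
C_2=\mathbb E\sum_{t\le\tau}\sum_{i\in A_t}\zeta_{t,i}^2\ \le\ C_1 .
$$
Every environment has reference models, and the player is told none of them. I.i.d. rewards with mean $\mu$ and covariance $\Sigma$ have $C_1=C_2=0$.

Let $\Delta_a=\max_b\langle b-a,\mu\rangle$, let $\Delta_{\min}$ be the smallest positive gap, and let $\sigma^2_{a,i}=\sum_{j\in a}\max\{\Sigma_{ij},0\}$. With empty maxima equal to $0$, put
$$
V=\sum_i\max_{a\ni i}\sigma^2_{a,i},\qquad
h_i=\max_{a\ni i,\ \Delta_a>0}\frac{\sigma^2_{a,i}}{\Delta_a},\qquad
H=\sum_ih_i,\qquad
w_i=\max_{a\ni i,\ \Delta_a>0}\frac{m\Sigma_{ii}}{\Delta_a}.
$$
Throughout, $q=\max\{2,\log P\}$, $L=\log(edT)$ and $\lambda_i=\min\{qh_i,w_i\}$. The letter $c$ denotes a universal constant that may change between occurrences.

### 1.1 Existing work and limitations

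One line of work assumes i.i.d. rewards. Kveton et al. (2015) treat worst-case correlations, Combes et al. (2015) and Wagenmaker et al. (2021) treat independent items, and Degenne and Perchet (2016) assume a known covariance proxy. For unknown covariance, ESCB-C (Perrault et al., 2020) has asymptotic regret $O(H\log^2m\,\log T)$.

Our starting point is Theorem 1 of Zhou et al. (2024), on the algorithm OLS-UCB-C. The leading terms in its proof are
$$
f_T^2\,\log^2(m)\,H\quad\text{and}\quad f_T\,\log(m)\sqrt{VT},\qquad\text{where } f_T\asymp\log T+d\log\log T. \tag{1}
$$
Kim et al. (2025) obtain the same gap-free rate, up to logarithms and with the same radius $f_T$, using few oracle calls. None of these results covers corrupted or adversarial rewards.

A second line seeks guarantees for stochastic and adversarial rewards at once (Wei and Luo, 2018; Zimmert et al., 2019; Ito, 2021). Recent work adds efficiency on matroids (Chen and Honda, 2026) and protection of a baseline (Hu et al., 2026). The closest result is that of Tsuchiya et al. (2023), whose $\log T$ coefficient on a general action set is of order $d+\sum_iw_i$. It involves only the diagonal of $\Sigma$, so independent items cost as much as perfectly correlated ones. The reduction of Dann et al. (2023) gives $O(d\log P\log T/\Delta_{\min})$ for linear bandits with rewards in $[-1,1]$. That bound reflects neither the covariances nor the individual gaps.

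### 1.2 Contributions

**A covariance-adaptive algorithm for arbitrary rewards (Section 2).** Theorem 1 is our main result.

- *Sharper finite-time bounds.* The factor $f_T^2\log^2m$ in (1) becomes $qL$, and the factor $f_T\log m$ becomes $\sqrt q$.
- *No stationarity.* The bounds hold in every environment, for all reference models at once, with extra terms proportional to $\sqrt{C_1}$ or $\sqrt{C_2}$.
- *Minimax worst case.* The regret never exceeds $60\sqrt{mdT}$.

**Lower bounds (Section 2.2).** The dependence on $\log P$ cannot be improved in either leading term.

**A horizon-free variant (Section 3).** MERGE-C improves the dependence on $T$ in both bounds of Zhou et al. under their own hypotheses, which allow an unknown horizon and several optimal actions.

*Table 1. Leading terms of the regret, up to constants.*

| Algorithm | I.i.d., gap-dependent | I.i.d., gap-free | Arbitrary rewards |
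|---|---|---|---|
| ESCB-C | $H\log^2m\,\log T$ | no $\sqrt T$ bound | none |
| OLS-UCB-C | $f_T^2\log^2(m)\,H$ | $f_T\log(m)\sqrt{VT}$ | none |
| Tsuchiya et al. | $\sum_iw_i\log T$ | not covariance-adaptive | $\sqrt{mdT\log T}$ |
| **FTRL-C** | $L\sum_i\min\{qh_i,w_i\}$ | $\sqrt{qVT}$ | $\sqrt{mdT}$ |

Sections 4 and 5 give the analysis. The remaining proofs are in the Appendix.

## 2 Covariance-adaptive robust algorithm: FTRL-C

FTRL-C is a follow-the-regularized-leader method over distributions on $\mathcal A$. It does not estimate $\Sigma$. Instead, it measures the noise in the estimated rewards of whole actions and divides this noise among the items. An item that accumulates more noise is explored more.

### 2.1 Algorithm: FTRL-C

The input is $\mathcal A$ and an upper bound $T$ on the horizon.

**Accounts.** Each item $i$ has a *covariance account* $Z_{t,i}=\sum_{s\le t}z_{s,i}$ and a *variance account* $M'_{t,i}=\sum_{s\le t}z'_{s,i}$. The charges $z$ and $z'$ are defined in (4). Since $z$ can be negative, we use the running maximum $M_{t,i}=\max_{0\le s\le t}Z_{s,i}$ and set
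$$
\beta_{t,i}=11q+\frac{M_{t-1,i}}L,\qquad \gamma_t=22qdL+\sum_iM_{t-1,i}. \tag{2}
$$

**Fallback blocks.** We use the following result of Audibert et al. (2014, Theorem 4 of the arXiv version). If all actions have size $m$ and losses lie in $[0,1]^d$, their algorithm OSMD has pseudo-regret at most $2\sqrt{2mdn}$ over $n$ rounds against any adaptive adversary. We pad actions with $m$ dummy items of reward $0$ and use the losses $\frac12-Y_{t,i}$. This gives $4\sqrt{mdn}$ in Framework 1.

If round $t$ is not already in a block and $\gamma_t>\sqrt{mdt}$, a fresh copy of OSMD plays rounds $t,\dots,2t-1$. Nothing else is updated during this block, and all charges are $0$. The other rounds are called *regular*.

**Reward estimation.** Let $\hat\mu_{t,i}$ be the average of the observations of item $i$ in earlier regular rounds, or $0$ if there are none. For a distribution $p$ on $\mathcal A$, let $x(p)=\sum_ap_aa$. In a regular round, $A_t$ is drawn from the distribution $p_t$ in (3), and we set
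$$
x_t=x(p_t),\qquad r_t=Y_t-\hat\mu_t,\qquad \hat Y_{t,i}=\hat\mu_{t,i}+\frac{A_{t,i}r_{t,i}}{x_{t,i}} .
$$
Let $S_t$ be the sum of $\hat Y_s$ over the regular rounds $s\le t$.

**Action choice.** Let $\alpha=1-1/q$, $N_0(p)=\sum_ap_a^\alpha$ and $N_i(p)=\sum_{a\ni i}p_a^\alpha$. Define the concave regularizer
$$
\Phi_t(p)=\gamma_t\log\frac{N_0(p)}e+\sum_{i=1}^d\beta_{t,i}\log\frac{x_i(p)N_i(p)}e,
$$
and choose
$$
p_t\in\arg\max_p\ \big\{\langle x(p),S_{t-1}+\hat\mu_t\rangle+\Phi_t(p)\big\}. \tag{3}
$$
The terms $\log x_i$ form the usual log-barrier, whose analysis involves only variances. The terms $\log N_i$ bring in the covariances. They make (3) as stable as exponential weights in which action $a$ has its own learning rate, of order $q/W_{t,a}$, where
$$
W_{t,a}=\gamma_t+\sum_{i\in a}\frac{\beta_{t,i}}{x_{t,i}} .
$$

**Charges.** Each item is charged on whichever of its two accounts is lower. Let $D_t=\{i:M'_{t-1,i}<M_{t-1,i}\}$. Let the *leader* $\hat a_t$ be the action with $p_{t,a}>\frac12$ if there is one, and the zero vector otherwise. Put
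$$
\xi_{t,i}=\mathbf 1\{i\notin D_t\}\frac{A_{t,i}r_{t,i}}{x_{t,i}},\qquad \xi_t(a)=\langle a-\hat a_t,\xi_t\rangle,
$$
$$
z_{t,i}=q\,\xi_{t,i}\sum_ap_{t,a}(a_i-\hat a_{t,i})\frac{\xi_t(a)}{W_{t,a}},\qquad
z'_{t,i}=\mathbf 1\{i\in D_t\}\frac{A_{t,i}r_{t,i}^2}{\beta_{t,i}} . \tag{4}
$$

**Origin of the ingredients.** Several parts of the construction are borrowed.

- Log-barriers with item-wise weights and predicted rewards come from Wei and Luo (2018), Ito (2021), Ito et al. (2022) and Tsuchiya et al. (2023).
- Erez and Koren (2021) use a two-level regularizer over disjoint groups of arms.
- The exponent $1-1/\log P$ is used for graph feedback by Zimmert and Lattimore (2019) and Dann et al. (2023).
- Tuning by accumulated stability, and balancing two accounts, follow AdaHedge and FlipFlop (de Rooij et al., 2014).

The new ingredients are the terms $\log N_i$ over overlapping groups and the signed charges $z_{t,i}$.

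### 2.2 Regret upper bounds

**Theorem 1.** *Consider any environment, any stopping time $\tau\le T$, and any reference model. Let $n=\mathbb E\tau$. Then FTRL-C satisfies the following bounds.*

*(a) Worst case:* $\ \mathcal R_\tau\le60\sqrt{mdn}$.

*(b) Gap-free:*
$$
\mathcal R_\tau\le c\Big(\sqrt{n\,\min\{qV,\ Lm\operatorname{Tr}\Sigma\}}+qdL+\sqrt{qdL\,C_2}\Big).
$$

*(c) Gap-dependent: if $\langle a,\mu\rangle$ has a unique maximizer $a^*$, then*
$$
\mathcal R_\tau\le c\big(\Xi+\sqrt{\Xi\,C_1}\big),\qquad
\Xi=L\sum_{i\notin a^*}\lambda_i+qdL+\frac{qV^*}{\Delta_{\min}},
$$
*where $V^*=\sum_{i\in a^*}\max_{a\ni i}\sigma^2_{a,i}$.*

The proof is in Section 5.2.

**Optimality.** Fix $k,l\ge1$ and $K\ge2$. Take $k$ groups, each made of $K$ disjoint *paths* of $l$ items. For $u\in[K]^k$, let $b_u$ be the action that takes path $u_j$ in group $j$. Add an action $a_0$ consisting of one further item. Then $m=kl$, $d=Km+1$ and $P=K^k+1$. The next theorem is proved in Appendix A.

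**Theorem 2.** *Consider any policy on this action set. It may depend on $T$.*

*(i) Let $0<\Delta\le1/96$. In the i.i.d. instance $\nu$, let $a_0$ have constant reward $\Delta$, and let all other items be independent and uniform on $\{\pm\frac12\}$, so that $H=Km/(4\Delta)$. If the policy has $\mathcal R_T\le\rho$ in every environment, where $\rho\ge1$, then on $\nu$*
$$
\mathcal R_T\ge\frac{kH}{4608}\Big(\log_2\frac{T\Delta}\rho-2\Big).
$$

*(ii) If $K=2$, some i.i.d. instance with independent items has $\mathcal R_T\ge\sqrt{kVT}/14$.*

For $K=2$ we have $k\asymp q$, and $k$ can be any divisor of $m$. So the term $\sqrt{qVT}$ is tight. The term $qH\log T$ is tight among policies with worst-case regret $O(T^{1-\epsilon})$ for a fixed $\epsilon>0$. Taking $k=m$ shows that the other branch $w_i$ of $\lambda_i$ is also tight, even with independent items.

**Improvement over OLS-UCB-C.** Since $P\le2^d$, we have $qL\le cf_T^2$ and $q\le cf_T$. Our leading terms are therefore no larger than (1), up to a constant, at any horizon. As $T\to\infty$, each gains a factor $\log T$. The lower-order term in $\Delta_{\min}^{-1/3}$ from Zhou et al. disappears. On the other hand, (c) has a horizon-independent term $qV^*/\Delta_{\min}$ that their bound does not have.

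Theorem 1 also lets $\Sigma$ be any matrix that dominates the covariance on each action. For example, $V$ can be replaced by $d$ times the largest eigenvalue of the covariance restricted to an action. This allows positive and negative correlations to cancel.

**Improvement over variance-adaptive robust algorithms.** We always have $\lambda_i\le w_i$. For independent items, $\lambda_i=w_i\min\{q/m,1\}$. The gain in the gap-dependent term is then of order $m/\log d$ on action sets of polynomial size, such as intervals or paths in a tree.

The proof uses only that $\sum_{i\in a\setminus a^*}\Sigma_{ii}/w_i\le\Delta_a$ for all $a$, with $0/0=0$. Any numbers with this property may replace the $w_i$. For the bases of a matroid, the bijective exchange property thus removes the factor $m$.

## 3 Unknown horizon and several optimal actions: MERGE-C

Theorem 1(c) requires a unique optimal action. To remove this requirement, we guess the set of optimal actions and merge it into a single action. This extends the candidate action of Dann et al. (2023) to a candidate set. The use of a short first guess backed by a longer one follows Lattimore and Szepesvári (2017). For multi-armed bandits, Jin et al. (2023) treat ties directly.

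### 3.1 Algorithm: MERGE-C

The algorithm restarts in epochs of lengths $T_k=(3d)^{2^k}$, $k\ge0$. We describe one epoch, of length $T$. Every copy of FTRL-C in it has parameter $T$ and ignores the items outside its action set. A copy with a single action plays that action.

**Selection.** The procedure $\mathrm{Select}(\mathcal B,n)$ takes a set $\mathcal B\subseteq\mathcal A$. For each item $i$ occurring in $\mathcal B$, it plays an action of $\mathcal B$ containing $i$ for $n$ rounds, and estimates $\mu_i$ by the average over those rounds. It returns the actions of $\mathcal B$ whose estimated reward is within $n^{-1/4}$ of the largest in $\mathcal B$.

**Merged run.** The procedure $\mathrm{Run}(\mathcal C,\bar n)$ uses two fresh copies of FTRL-C.

- The *inner* copy has action set $\mathcal C$. In each round it draws a proposal $A^{\rm in}_t$.
- The *outer* copy has action set $(\mathcal A\setminus\mathcal C)\cup\{\star\}$. The action $\star$ consists of $m$ new items, each with reward $\langle A_t^{\rm in},Y_t\rangle/m$.

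If the outer copy chooses $\star$, the proposal is played and both copies are updated. Otherwise the outer choice is played and only the outer copy is updated. The run ends after $\bar n$ choices other than $\star$.

**Schedule.** If $dL^6>T^{1/8}$, the epoch runs FTRL-C on $\mathcal A$. Otherwise it executes the following steps until its time runs out.

1. *Trial 1.* Set $\mathcal C=\mathrm{Select}\big(\mathrm{Select}(\mathcal A,\lceil\sqrt L\rceil),\lceil L^4\rceil\big)$ and call $\mathrm{Run}(\mathcal C,\lceil L^6\rceil)$.
2. *Trials 2 to 6.* In each, set $\mathcal C=\mathrm{Select}(\mathcal A,\lceil L^4\rceil)$ and call $\mathrm{Run}(\mathcal C,\lceil T^{1/8}\rceil)$.
3. Run FTRL-C on $\mathcal A$.

### 3.2 Regret upper bound

**Theorem 3.** *MERGE-C does not need the horizon. For every $T$, it has $\mathcal R_T\le c\sqrt{mdT}$ in every environment. On every i.i.d. instance, with any number of optimal actions,*
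$$
\mathcal R_T\le c\big(\sqrt{qVT}+qdL+mT^{1/4}\big)\ \text{ for all }T,
\qquad
\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le c\Big(\sum_i\lambda_i+qd\Big).
$$

The proof is in Section 5.3.

## 4 Mean estimation and stability

Let $\mathcal T$ be the set of regular rounds up to $\tau$. The event $\{t\in\mathcal T\}$ belongs to $\mathcal F_{t-1}$. Both propositions of this section are proved in Appendix B.

### 4.1 Error of the empirical means

Write $r_t=\eta_t+\varepsilon_t$, where $\varepsilon_t=\mu-\hat\mu_t+\zeta_t$.

**Proposition 1.** $\ \mathbb E\sum_{t\in\mathcal T}\sum_iA_{t,i}\varepsilon_{t,i}^2\le dL+C_2$.

### 4.2 The charges pay for stability

Let $\mathcal D_t$ be the Bregman divergence of $-\Phi_t$, and let
$$
s_t=\sum_iz_{t,i}=q\sum_ap_{t,a}\frac{\xi_t(a)^2}{W_{t,a}}\ \ge0 .
$$

**Proposition 2.** *In every regular round, $p_t$ has full support, and:*

*(i) $|z_{t,i}|$, $z'_{t,i}$ and $|M_{t,i}-M'_{t,i}|$ are at most $1/11$, and $\sum_iz_{t,i}^2\le s_t/11$;*

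*(ii)* $\ \sup_p\big\{\langle x(p)-x_t,\hat Y_t-\hat\mu_t\rangle-\mathcal D_t(p,p_t)\big\}\le11s_t+\sum_iz'_{t,i}$.

## 5 Regret upper bounds

### 5.1 Template bound

In every environment, the single quantity $\gamma$ controls the regret. The proof is in Appendix C.

**Proposition 3.** $\ \mathcal R_\tau\le30\,\mathbb E\min\{\gamma_{\tau+1},\,2\sqrt{md\tau}\}$.

It remains to bound $G=\mathbb E\gamma_{\tau+1}$. The next result, proved in Appendix D, compares the weights (2) with arbitrary fixed weights. We omit the index $t$ when working within one round.

**Proposition 4.** *Fix a partition $[d]=I\sqcup I'$ and numbers $\kappa\ge1$, $\theta_i\ge\kappa q$ and $\Gamma\ge2\kappa qm$. There are $\mathcal F_{t-1}$-measurable sets $J_t\subseteq\{i\in I:\beta_{t,i}\ge\theta_i,\ \gamma_t\ge\Gamma\}$ such that*
$$
G\le2\Gamma+50L\sum_i\theta_i+\frac{4C_2}\kappa+8\,\mathbb E\sum_{t\in\mathcal T}U_t,
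$$
*where, with $v_J(a)=\sum_{i\in a\cap J}\sigma^2_{a,i}/x_i$,*
$$
U=q\sum_{a\ne\hat a}\frac{p_a}{W_a}\big(v_J(a)+v_J(\hat a)\big)+\sum_{i\in I'}\frac{x_i\Sigma_{ii}}{\theta_i}.
$$

If $J\ne\emptyset$, then $W_a\ge\Gamma$ for all $a$. Also $x_i>\frac12$ for $i\in\hat a$. So the part of $U$ containing $v_J(\hat a)$ is zero when there is no leader, and otherwise it is at most
$$
\frac{2q(1-p_{\hat a})}\Gamma\sum_{i\in\hat a\cap J}\sigma^2_{\hat a,i}. \tag{5}
$$

### 5.2 Regret of FTRL-C

Part (a) of Theorem 1 follows from Proposition 3 and Jensen's inequality. For the other parts it suffices to bound $G$.

**Gap-free bound.** Take $I=[d]$, $\theta_i=\kappa q$ and $\Gamma=2\kappa qm+\sqrt{qVn}$. Since $\sum_{a\ni i}p_a=x_i$, we have $\sum_ap_av_J(a)\le V$. Together with (5), this gives $U\le2qV/\Gamma$. Hence
$$
G\le c\big(\sqrt{qVn}+\kappa qdL+C_2/\kappa\big).
$$

If $\operatorname{Tr}\Sigma>0$, we may instead take $I'=[d]$, $\Gamma=2\kappa qm$ and $\theta_i=\kappa q+\omega\Sigma_{ii}$, with $\omega=\sqrt{mn/(L\operatorname{Tr}\Sigma)}$. Then $U\le m/\omega$, so the same bound holds with $Lm\operatorname{Tr}\Sigma$ in place of $qV$. If $\operatorname{Tr}\Sigma=0$, then $V=0$ and the first bound suffices.

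The choice $\kappa=1+\sqrt{C_2/(qdL)}$ proves (b).

**Gap-dependent bound.** Let $\Lambda=\sum_{i\notin a^*}\lambda_i$ and $I'=\{i\notin a^*:w_i<qh_i\}$. Choose
$$
\theta_i=\kappa\big(q+\lambda_i\mathbf 1\{i\notin a^*\}\big),\qquad
\Gamma=\kappa\Big(2qm+\Lambda+\frac{qV^*}{\Delta_{\min}}\Big).
$$
Write $\bar\Delta=\sum_ap_a\Delta_a$, so that $\bar\Delta\ge(1-p_{a^*})\Delta_{\min}$. We split $U$ into four parts.

1. *Items of $J\setminus a^*$ in $v_J(a)$.* For these items, $q\sigma^2_{a,i}\le\lambda_i\Delta_a\le\beta_i\Delta_a/\kappa$. Since $\sum_{i\in a}\beta_i/x_i\le W_a$, they contribute at most $\bar\Delta/\kappa$.

2. *Items of $J\cap a^*$ in $v_J(a)$.* For $i\in a^*$,
$$
\frac1{x_i}\sum_{a\ni i,\ a\ne\hat a}p_a\le2(1-p_{a^*}).
$$
Indeed, if $p_{a^*}>\frac12$, then $\hat a=a^*$ and $x_i>\frac12$. Otherwise the left side is at most $1$. These items contribute at most $2(1-p_{a^*})qV^*/\Gamma\le2\bar\Delta/\kappa$.

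3. *The leader.* If $\hat a=a^*$, then (5) is at most $2(1-p_{a^*})qV^*/\Gamma\le2\bar\Delta/\kappa$. For any other leader,
$$
q\sum_{i\in\hat a\cap J}\sigma^2_{\hat a,i}\le\Lambda\Delta_{\hat a}+qV^*\le\Gamma\Delta_{\hat a}/\kappa .
$$
Since $1-p_{\hat a}\le p_{\hat a}$, (5) is again at most $2\bar\Delta/\kappa$.

4. *Items of $I'$.* They contribute at most $\kappa^{-1}\sum_ap_a\sum_{i\in a\cap I'}\Sigma_{ii}/w_i\le\bar\Delta/\kappa$.

Thus $U\le6\bar\Delta/\kappa$.

**Conclusion of the proof.** We finish with the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021). Comparing with $a^*$ and using Proposition 3,
$$
\mathbb E\sum_{t\in\mathcal T}\bar\Delta_t\le\mathbb E\sum_{t\le\tau}\Delta_{A_t}\le\mathcal R_\tau+2C_1\le30G+2C_1 .
$$
Proposition 4 then gives
$$
G\le c\kappa\Xi+\frac{1440G+100C_1}\kappa .
$$
The quantity $G$ is finite by Proposition 2(i). Taking $\kappa=2880+\sqrt{C_1/\Xi}$ yields $G\le c(\Xi+\sqrt{\Xi C_1})$, which proves (c). ∎

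### 5.3 Regret of MERGE-C

The following bounds for one epoch are proved in Appendix E.

**Proposition 5.** *Consider an epoch of length $T$ that uses the trials, and let $T'\le T$.*

*(i) In every environment, the regret of its first $T'$ rounds is at most $c(\sqrt{mdT'}+mT^{1/8})$.*

*(ii) For i.i.d. rewards, this regret is at most $c(\sqrt{qVT'}+qdL+mT^{1/8})$.*

*(iii) On a fixed i.i.d. instance, the regret of the whole epoch is at most $cL(\sum_i\lambda_i+qd)+o(L)$ as $T\to\infty$.*

**Conclusion of the proof.** Now let $T$ be the overall horizon. By Theorem 1, epochs without trials satisfy (i) and (ii) without the last term. Epoch $0$ has no trials, and all sufficiently late epochs have them.

Every epoch $k\ge1$ that has started by time $T$ has $T_k=T_{k-1}^2\le T^2$. Summing over the epochs that have started,
$$
\sum_k\sqrt{\min\{T_k,T\}}\le c\sqrt T,\qquad \sum_k\log(edT_k)\le cL,\qquad \sum_{k\ge1}T_k^{1/8}\le cT^{1/4}.
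$$
Since $mT^{1/4}\le\sqrt{mdT}$, the two finite-time bounds of Theorem 3 follow. For i.i.d. rewards the regret is nondecreasing in time, so summing (iii) gives the asymptotic bound. ∎

## 6 Concluding remarks

FTRL-C adapts to the covariance structure and to the individual gaps while remaining minimax optimal for arbitrary rewards. Its leading terms are tight on the action sets of Theorem 2. We do not claim that they are tight on every action set.

Three limitations remain. Step (3) is a concave program in $P$ variables, so the algorithm is not efficient for exponentially large action sets. With several optimal actions, our gap-dependent bound is asymptotic and covers only i.i.d. rewards. Finally, our $\log T$ coefficient can exceed that of ESCB-C. Theorem 2(i) shows that robustness to adaptive adversaries forces this, but it does not address oblivious ones.

## Appendix

Appendix A proves the lower bounds. Appendices B to D prove Propositions 1 to 4, and Appendix E treats MERGE-C.

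## A Proof of the lower bounds (Theorem 2)

### A.1 Gap-dependent bound

As in Auer and Chiang (2016) and Lee et al. (2021), we force exploration in each of logarithmically many windows. The adversary favors a hidden action while leaving the law of the observations unchanged, in the spirit of the insider of Kyle (1985).

Fix a power of two $t_0$ with $\rho/\Delta\le t_0\le T/2$. Let $n$ be the number of rounds in the window $(t_0,2t_0]$ with $A_t\ne a_0$.

**The environment.** Rewards follow $\nu$ up to time $t_0$ and are zero after time $2t_0$. In the window, $a_0$ has reward $\Delta$. Each path $(j,s)$ has its own stack of $t_0$ independent vectors, uniform on $\{\pm\frac12\}^l$. Its current reward vector is the top of its stack, which is removed only after the path is played.

Let $\mathcal H_t$ be the player's history before round $t$. Given $\mathcal H_t$, the remaining stack entries are still independent and uniform. So the player's history up to time $2t_0$ has the same law as under $\nu$. In particular, $\mathbb En$ is the same as under $\nu$, and the player's expected total reward is at most $2t_0\Delta$.

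**The comparator.** Let $\omega=48\Delta/m$. For each path, consider the random walk whose steps are $\omega$ times the coordinate sums of the successive stack entries. Stop it when its absolute value first reaches $\frac14$, or at the end of the stack. Call its final value $\pi_{j,s}$. Steps have size at most $\omega l/2\le\frac14$, so $|\pi_{j,s}|\le\frac12$.

Given the stacks, draw $u\in[K]^k$, independently of everything else, with
$$
\mathbb P(u_j=s\mid\text{stacks})=\frac1K\Big(1+\pi_{j,s}-\frac1K\sum_{s'}\pi_{j,s'}\Big).
$$
Conditionally on $u$, the construction is an environment of Framework 1 and $b_u$ is a fixed action. Therefore $\mathbb E\sum_t\langle b_u-A_t,Y_t\rangle\le\rho$.

**The comparator's reward.** Its expectation is $0$ outside the window. Fix a round $t$ in the window, and let $X_{j,s}$ be the total reward of path $(j,s)$ in this round. Call the path *live* if its walk has not stopped on the entries removed so far.

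Given $\mathcal H_t$, the variable $X_{j,s}$ has mean $0$ and variance $l/4$. It is conditionally independent of $\pi_{j,s'}$ for $s'\ne s$. By the martingale property of the stopped walk,
$$
\mathbb E[\pi_{j,s}X_{j,s}\mid\mathcal H_t]=\frac{\omega l}4\,\mathbf 1\{(j,s)\text{ is live}\}.
$$

Let $n_{j,s}$ count the plays of the path in the window, so that $\sum_sn_{j,s}=n$. The stopped walk along the removed entries is an $(\mathcal H_t)$-martingale with second moment at most $\omega^2l\,\mathbb En_{j,s}/4$. By Chebyshev's inequality, the path is live with probability at least $1-4\omega^2l\,\mathbb En_{j,s}$. Hence
$$
\mathbb E\langle b_u,Y_t\rangle=\frac1K\Big(1-\frac1K\Big)\frac{\omega l}4\sum_{j,s}\mathbb P\big((j,s)\text{ is live}\big)\ge6\Delta\Big(1-\frac{4\omega^2l\,\mathbb En}K\Big).
$$

**Conclusion.** Combining these facts,
$$
t_0\Delta\ge\rho\ge t_0\Delta\Big(4-\frac{24\omega^2l\,\mathbb En}K\Big).
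$$
So under $\nu$ the window contributes regret
$$
\Delta\,\mathbb En\ge\frac{\Delta K}{8\omega^2l}=\frac{kH}{4608}.
$$
The windows for different $t_0$ are disjoint, and there are at least $\log_2(T\Delta/\rho)-2$ of them. ∎

### A.2 Gap-free bound

This is Assouad's argument. Let $\epsilon=(6lT)^{-1/2}$. In instance $u\in[2]^k$, the action $a_0$ has reward $0$. The other items are independent and $\{\pm\frac12\}$-valued, with mean $\epsilon/2$ on $b_u$ and $-\epsilon/2$ elsewhere. In each round, every group $j$ in which path $u_j$ is not played costs at least $l\epsilon/2$.

Suppose that $u$ and $u'$ differ only in group $j$. The Kullback–Leibler divergence between the two histories is at most
$$
Tl\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3Tl\epsilon^2=\frac12 .
$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. So for uniform $u$, path $u_j$ is missed with probability at least $\frac14$ in every round. Some instance therefore has
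$$
\mathcal R_T\ge\frac{kTl\epsilon}8=\frac{\sqrt{kmT}}{8\sqrt6}.
$$
The claim follows from $V\le m/2$. ∎

## B Mean estimation and stability (Propositions 1 and 2)

### B.1 Proof of Proposition 1

Fix $i$. Let $y_1,\dots,y_N$ be its observations in $\mathcal T$, and let $\bar y_k$ be their running means, with $\bar y_0=0$. The identity
$$
\sum_k\Big(1-\frac1k\Big)(y_k-\bar y_{k-1})^2=\sum_k(y_k-\bar y_N)^2
$$
and the bound $|y_k-\bar y_{k-1}|\le1$ give $\sum_k(y_k-\bar y_{k-1})^2\le\sum_k(y_k-\mu_i)^2+L$. Equivalently,
$$
\sum_{t\in\mathcal T}A_{t,i}\Big(\varepsilon_{t,i}^2-\zeta_{t,i}^2+2\eta_{t,i}(\mu_i-\hat\mu_{t,i})\Big)\le L .
$$
The last term has mean zero. Take expectations and sum over $i$. ∎

### B.2 Proof of Proposition 2

**Full support.** A maximizer in (3) exists and has finite value. Suppose it had a zero coordinate. Mixing in the uniform distribution with a small weight $\epsilon$ would raise $\log N_0$ by order $\epsilon^\alpha$. By concavity, it would lower the other terms by only $O(\epsilon)$. This contradicts optimality.

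**Part (i).** Let $\delta_{a,i}=|a_i-\hat a_i|$. Since $x_i>\frac12$ for $i\in\hat a$, we have, for all $i$, $a$ and $J\subseteq[d]$,
$$
\sum_bp_b\delta_{b,i}\le x_i,\qquad \sum_{j\in J}\frac{\delta_{a,j}}{x_j}\le2m+\sum_{j\in a\cap J}\frac1{x_j}. \tag{6}
$$
We also have $|\xi_i|\le1/x_i$, $\gamma\ge22qm$ and $\beta_i\ge11q$. Therefore
$$
|\xi(a)|\le\sum_i\frac{\delta_{a,i}}{x_i}\le\frac{W_a}{11q}. \tag{7}
$$
With (6), this gives $|z_i|\le1/11$. By the Cauchy–Schwarz inequality, (6) and (7),
$$
\sum_iz_i^2\le q^2\sum_i\frac1{x_i}\sum_ap_a\delta_{a,i}\frac{\xi(a)^2}{W_a^2}\le\frac s{11}.
$$
Also $z_i'\le1/\beta_i\le1/22$. In each round, only the lower of $M_i$ and $M_i'$ can increase (only $M_i$ in case of a tie), and by at most $1/11$. So they stay within $1/11$ of each other.

**Part (ii).** Fix a distribution $p'$, and let $\rho_a=p'_a/p_a$ and $\varrho_i=x_i(p')/x_i$. Put $\psi(\rho)=1+\alpha(\rho-1)-\rho^\alpha\ge0$. Regard $0$ as an item that belongs to every action, with $x_0=1$.

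By concavity, $N_i(p)\le P^{1/q}x_i^\alpha\le ex_i^\alpha$. For $a\ni i$ we have $p_a\le x_i$, and so $p_a^\alpha/N_i(p)\ge p_a/(ex_i)$. Using $\log y\le y-1$, the Bregman divergence of $-\log N_i$ between $p'$ and $p$ is at least
$$
\frac1{N_i(p)}\sum_{a\ni i}p_a^\alpha\psi(\rho_a)\ge\frac1{ex_i}\sum_{a\ni i}p_a\psi(\rho_a).
$$
Summing with the weights $\gamma$ and $\beta_i$, and adding the terms $\log x_i$, we obtain
$$
\mathcal D(p',p)\ge\sum_a\frac{p_aW_a}e\psi(\rho_a)+\sum_{i=1}^d\beta_i(\varrho_i-1-\log\varrho_i). \tag{8}
$$
Since $p$ and $p'$ both sum to one,
$$
\langle x(p')-x,\hat Y-\hat\mu\rangle=\sum_ap_a(\rho_a-1)\xi(a)+\sum_{i\in D}(\varrho_i-1)A_ir_i. \tag{9}
$$
We bound (9) minus (8) by maximizing over each $\rho_a$ and each $\varrho_i$ separately.

Let $g(y)=\sup_{\rho\ge0}\{(\rho-1)y-\psi(\rho)\}$. For $y<\alpha$, the maximizer is $\rho=(1-y/\alpha)^{-q}$. Thus
$$
g(0)=g'(0)=0,\qquad g''(y)=\frac q\alpha\Big(1-\frac y\alpha\Big)^{-q-1}.
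$$
For $|y|\le1/(4q)$, Bernoulli's inequality gives $(1-y/\alpha)^{q+1}\ge1-\frac{q+1}{4(q-1)}\ge\frac14$. Since $\alpha\ge\frac12$, it follows that $g(y)\le4qy^2$ on this range. By (7), this applies to $y=e\xi(a)/W_a$. The terms in $\rho_a$ therefore total at most $4es\le11s$.

For $|y|\le\frac12$,
$$
\sup_{\varrho>0}\{(\varrho-1)y-(\varrho-1-\log\varrho)\}=-y-\log(1-y)\le y^2 .
$$
Taking $y=\mathbf 1\{i\in D\}A_ir_i/\beta_i$ bounds the terms in $\varrho_i$ by $\sum_iz_i'$. ∎

## C Template bound (Proposition 3)

Fix $b\in\mathcal A$, and let $\bar\gamma=\min\{\gamma_{\tau+1},2\sqrt{md\tau}\}$.

**Fallback blocks.** Condition on the past at the start $t_k\le\tau$ of a block, and set the rewards after $\tau$ to zero. The expected regret of the block against $b$ is then at most $4\sqrt{mdt_k}$. The starting times at least double, and each satisfies $\sqrt{mdt_k}\le\bar\gamma$. So all blocks together contribute at most
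$$
\frac4{1-2^{-1/2}}\,\mathbb E\bar\gamma\le14\,\mathbb E\bar\gamma .
$$

**Regular rounds.** At most $m$ of the charges $z_{t,i}$ are nonzero in a round. If $\mathcal T\ne\emptyset$, the test in the last regular round therefore gives $\gamma_{\tau+1}\le\sqrt{md\tau}+m/11$. In that case $\bar\gamma=\gamma_{\tau+1}$.

Each logarithm in $\Phi_t$ is nonpositive, and the weights never decrease. So $\Phi_t$ is nonpositive and nonincreasing in $t$. For a regular round $t$, let
$$
F_t=\max_p\{\langle x(p),S_t\rangle+\Phi_t(p)\}.
$$
Let $F_{t^-}$ be this value at the previous regular round, or $0$ if there is none.

Since $p_t$ has full support, the objective of (3) at any $p$ equals its maximum minus $\mathcal D_t(p,p_t)$. Proposition 2(ii) then yields
$$
F_t\le\underbrace{\langle x_t,S_{t-1}\rangle+\Phi_t(p_t)}_{\le\,F_{t^-}}+\langle x_t,\hat Y_t\rangle+11s_t+\sum_iz'_{t,i}. \tag{10}
$$

Let the distribution $p^b$ put mass $1-1/T$ on $b$ and, for each item $i$, a further mass $1/(dT)$ on an action containing $i$. Then $N_0(p^b)\ge1$ and $N_i(p^b)\ge x_i(p^b)\ge1/(dT)$. By (2),
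$$
-\Phi_t(p^b)\le\gamma_t+2L\sum_i\beta_{t,i}\le3\gamma_t .
$$
We telescope (10), and use $\sum_{t\in\mathcal T}s_t\le\sum_iM_{\tau,i}$ and Proposition 2(i). When $\mathcal T\neq\emptyset$, this gives
$$
\sum_{t\in\mathcal T}\langle x(p^b)-x_t,\hat Y_t\rangle\le3\bar\gamma+12\sum_iM_{\tau,i}+\frac d{11}\le15\bar\gamma .
$$
The final bound is trivial when $\mathcal T=\emptyset$.

Since $\mathbb E_t\hat Y_t=\mathbb E_tY_t$, the left side has expectation $\mathbb E\sum_{t\in\mathcal T}\langle x(p^b)-A_t,Y_t\rangle$. Replacing $x(p^b)$ by $b$ costs at most $m|\mathcal T|/T\le\bar\gamma$. The total is at most $(14+15+1)\,\mathbb E\bar\gamma$. ∎

## D Growth of the accounts (Proposition 4)

Call round $t$ *late* for an item $i\in I$ if $\beta_{t,i}\ge\theta_i$ and $\gamma_t\ge\Gamma$. Once a round is late for $i$, so are all later rounds. Define
$$
J_t=\{i\in I:\ t\text{ is late for }i\text{ and }\mathbb E_tz_{t,i}>0\}.
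$$
This set is disjoint from $D_t$. With $\xi^J(a)=\sum_{i\in J}(a_i-\hat a_i)\xi_i$, let
$$
Q=\mathbb E\sum_{t\in\mathcal T}q\sum_ap_{t,a}\frac{\xi_t^{J_t}(a)^2}{W_{t,a}},\qquad
Q'=\mathbb E\sum_{t\in\mathcal T}\sum_{i\in I'}\frac{A_{t,i}r_{t,i}^2}{\theta_i}.
$$

**Items of $I'$.** While $\beta_{t,i}<\theta_i$, we have $M_{t-1,i}\le L\theta_i$. Afterwards, $z'_{t,i}\le A_{t,i}r_{t,i}^2/\theta_i$. The two accounts stay within $1/11$ of each other, so
$$
M_{\tau,i}\le L\theta_i+1+\sum_{t\in\mathcal T}\frac{A_{t,i}r_{t,i}^2}{\theta_i}.
$$

**Items of $I$, before the late rounds.** Let $t_0$ be the last round up to $\tau$ with $\gamma_t<\Gamma$. Let $t_i\ge t_0$ be the last round up to $\tau$ that is not late for $i$. Either time is $0$ if there is no such round.

We have $\sum_iM_{t_0,i}\le\Gamma+d$. If $t_i>t_0$, then $\beta_{t_i,i}<\theta_i$, and so $M_{t_i,i}\le L\theta_i+1$. Hence
$$
\sum_{i\in I}M_{t_i,i}\le\Gamma+d+\sum_{i\in I}(L\theta_i+1).
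$$

**Items of $I$, late rounds.** The increase $M_{\tau,i}-M_{t_i,i}$ is at most the largest partial sum of the late charges of $i$, including the empty sum. Split each charge into its conditional mean and a martingale difference. Keep only the positive conditional means, and apply Doob's $L^2$ inequality to the martingale. This gives
$$
\mathbb E\sum_{i\in I}(M_{\tau,i}-M_{t_i,i})\le\mathbb E\sum_{t\in\mathcal T}\sum_{i\in J_t}z_{t,i}+2\sum_i\Big(\mathbb E\sum_{t\in\mathcal T}z_{t,i}^2\Big)^{1/2}.
$$

We have $\sum_{i\in J}z_i=q\sum_ap_a\xi^J(a)\xi(a)/W_a$ and $\mathbb E\sum_{t\in\mathcal T}s_t\le G$. By Cauchy–Schwarz, the first term is at most $\sqrt{QG}\le Q+G/4$.

By Cauchy–Schwarz and Proposition 2(i), the second term is at most $2\sqrt{dG/11}$. This is at most $G/11$, because $G\ge44d$.

Adding the three contributions to $22qdL$ and rearranging, we get
$$
G\le2\Big(23qdL+\Gamma+L\sum_i\theta_i+Q+Q'\Big). \tag{11}
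$$

**Second moments.** We substitute $r=\eta+\varepsilon$ and treat the two parts separately.

For the part in $\varepsilon$, (6) and the definition of $J$ give $\sum_{i\in J}\delta_{a,i}/x_i\le W_a/(\kappa q)$. By Cauchy–Schwarz and (6),
$$
q\sum_a\frac{p_a}{W_a}\Big(\sum_{i\in J}(a_i-\hat a_i)\frac{A_i\varepsilon_i}{x_i}\Big)^2
\le\frac1\kappa\sum_ap_a\sum_{i\in J}\frac{\delta_{a,i}A_i\varepsilon_i^2}{x_i}
\le\frac1\kappa\sum_{i\in J}A_i\varepsilon_i^2 .
$$

For the part in $\eta$, we condition on $A_t$ and then use $\mathbb E_t[A_iA_j]\le x_j$. This inequality plays the role of the bound on pair counts in Zhou et al. (2024). For every action $a$,
$$
\mathbb E_t\Big(\sum_{i\in a\cap J}\frac{A_i\eta_i}{x_i}\Big)^2\le\sum_{i,j\in a\cap J}\Sigma_{ij}\frac{\mathbb E_t[A_iA_j]}{x_ix_j}\le v_J(a).
$$

Now $\xi^J(\hat a)=0$. For $a\ne\hat a$, the quantity $\xi^J(a)$ equals its part in $\varepsilon$, plus the sum above for $a$, minus the sum above for $\hat a$. We apply $(y_1+y_2+y_3)^2\le2y_1^2+4y_2^2+4y_3^2$ to these three terms.

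For $i\in I'$, we use
$$
\frac{\mathbb E_t[A_ir_i^2]}{\theta_i}\le\frac{2\,\mathbb E_t[A_i\varepsilon_i^2]}\kappa+\frac{2x_i\Sigma_{ii}}{\theta_i}.
$$
The sets $J_t$ and $I'$ are disjoint, so Proposition 1 gives
$$
Q+Q'\le\frac{2(dL+C_2)}\kappa+4\,\mathbb E\sum_{t\in\mathcal T}U_t .
$$
Insert this in (11), and use $2dL\le qdL\le L\sum_i\theta_i$. ∎

## E Details for MERGE-C (Proposition 5)

In each trial, selection takes at most $4dL^4\le4T^{1/8}$ rounds, and $\bar n\le2T^{1/8}$. Any single round costs at most $m$. We condition on the past at the start of a run, so that $\mathcal C$ is fixed.

**Theorem 1 applies to both copies.** The outer copy faces an environment with at most $2d$ items and at most $P$ actions, each of size at most $m$. It earns exactly the player's reward, and the run ends at a stopping time.

The inner copy sees the rounds in which $\star$ is chosen. Given the past, this choice is independent of $(Y_t,A_t^{\rm in})$. Once the choice is added to the filtration, these rounds form an environment and their number is a stopping time. This environment is i.i.d. with the same law if the original one is.

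**Part (i).** Fix a comparator $b$. If $b\notin\mathcal C$, apply Theorem 1(a) to the outer copy. If $b\in\mathcal C$, apply it to the inner copy and add $m\bar n$ for the other rounds. Then sum over the six trials and the final step.

**Part (ii).** Let $R$ be the regret of a run and $n$ its expected length. If $\mathcal C$ contains an optimal action, apply Theorem 1(b) to the inner copy and add $m\bar n$.

Otherwise we use the outer copy, with the following reference model. The original items keep their means and covariances. Each item of $\star$ is given
$$
\text{mean }\frac{\max_a\langle a,\mu\rangle}m,\qquad
\text{noise }\frac{\langle A_t^{\rm in},\eta_t\rangle}m,\qquad
\text{deviation }-\frac{\Delta_{A_t^{\rm in}}}m .
$$
Since $a^\top\Sigma a\le V$ for every action $a$, we may give $\star$ a diagonal block whose entries all equal $V/m^2$. This at most doubles $V$. Moreover $C_2\le R$, because $\Delta_a^2/m\le\Delta_a$.

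Theorem 1(b) gives $R\le c(\sqrt{qVn}+qdL+\sqrt{qdLR})$, and therefore
$$
R\le c\big(\sqrt{qVn}+qdL\big). \tag{12}
$$
Summing over the trials and the final step proves (ii).

**Part (iii).** In this part, $O(\cdot)$ and $o(\cdot)$ may depend on the instance. We may assume that some action is suboptimal. Let $\mathcal A^*$ be the set of optimal actions.

*Selection errors.* By Hoeffding's inequality, all item estimates in $\mathrm{Select}(\mathcal B,n)$ are within $n^{-1/4}/(2m)$ of their means, except with probability $2d\exp(-\sqrt n/(2m^2))$. For large $n$, the call then returns exactly the best actions of $\mathcal B$.

Calls with $n=\lceil L^4\rceil$ thus fail with probability $o(1/T)$. Their failures contribute $o(1)$ to the regret, and we ignore them below. The call with $n=\lceil\sqrt L\rceil$ fails with probability $o(L^{-j})$ for every fixed $j$.

*A run with $\mathcal C=\mathcal A^*$.* In the reference model above, the deviations vanish and $\star$ is the unique optimal action. The values $\lambda_i$ of the original items do not increase. By Theorem 1(c), the regret of the run is at most
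$$
cL\Big(\sum_i\lambda_i+qd\Big)+O(1). \tag{13}
$$
Each choice other than $\star$ costs at least $\Delta_{\min}$. By Markov's inequality, the run reaches its cap $\bar n$ with probability $O(L/\bar n)$.

*Trial 1.* The first selection costs $O(\sqrt L)$. If it succeeds, the second selection plays only optimal actions, and the run satisfies (13).

If the first selection fails, the second costs $O(L^4)$ and returns actions with a common gap $g$. There are two cases.

- If $g=0$, the run costs at most $m\bar n=O(L^6)$.
- If $g>0$, then $\Delta_{\min}(n-\bar n)\le R$. Together with (12), this gives $n=O(L^6)$, and hence $R=O(L^6)$.

A failure of the first selection therefore contributes $o(1)$ in expectation.

*Later steps.* Trial 2 is reached with probability $O(L^{-5})$. Given that it is reached, each of trials 2 to 6 costs $O(L^4)$ in expectation and reaches its cap with probability $O(LT^{-1/8})$. The final step is therefore reached with probability $O(L^5T^{-5/8})$. By Theorem 1(a), it then costs $O(\sqrt T)$. All these contributions are $o(1)$.

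The regret of the epoch is thus at most (13) plus $O(\sqrt L)$. ∎
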